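\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\numberwithin{equation}{section}
\def\endprf{\hfill{\vrule height6pt width6pt depth0pt}\medskip}
\newenvironment{proof}{\noindent{\bf Proof} }{\endprf\par}

\title{\bf A characterization of the convex functions with a global dual error bound, with an application to linearly constrained nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

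\begin{abstract}
The global dual error bound of Zhang and Luo says that, for a smooth strongly convex problem with linear equations over a polyhedron, the distance from a minimizer of the Lagrangian to the solution is at most a constant times its constraint residual. We determine all closed convex functions $h$ that can take the place of the polyhedron. The bound holds for every constraint matrix, uniformly in the right-hand side and in linear changes of the objective, if and only if the Jacobians of the proximal map of $h$ lie in a finitely generated cone of positive semidefinite matrices. The same condition is necessary and sufficient for dual gradient ascent to be Lipschitz with respect to cumulative perturbations.
The only sets and norms in this class are the polyhedral ones. However, the class contains every convex function that is separable, is piecewise linear-quadratic or has a Lipschitz gradient, as well as $\|x\|^q$ for $q>1$, and it is closed under sums and affine substitutions.
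Let $h$ be in the class, let $f$ be a possibly nonconvex function with Lipschitz gradient, and let $f+h$ be bounded below under the linear constraints. Then a single-loop primal-dual method with constant stepsizes finds an $\epsilon$-stationary solution in $\mathcal{O}(1/\epsilon^2)$ iterations, without any constraint qualification. Its multipliers are bounded if its primal iterates are bounded and $h$ has a subgradient at one feasible point.
\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{minimize}& f(x)+h(x)\\[3pt]
\mbox{subject to}& Ax=b,
\end{array}
\end{equation}
where $A\in\R^{m\times n}$, the function $f$ has a Lipschitz gradient and may be nonconvex, and $h$ is a closed convex function whose proximal map is available. Zhang and Luo \cite{ZL22} studied the case in which $h$ is the indicator of a polyhedron. In many applications $h$ is not polyhedral. Examples are the entropy in regularized matching, the Poisson likelihood in imaging, logarithmic utilities in resource allocation, and group or nuclear norms in statistics.

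Zhang and Luo proved that a single-loop primal-dual method solves the polyhedral case in $\mathcal{O}(1/\epsilon^2)$ iterations, with stepsizes that do not depend on $b$ or on the starting point. Their result rests on one inequality. For a smooth strongly convex function $g$, put
\begin{equation}\label{xy}
x(y)=\arg\min_x\{g(x)+h(x)+y^TAx\},\qquad
x^*(b)=\arg\min_{Ax=b}\{g(x)+h(x)\}.
\end{equation}
The \emph{global dual error bound} is
\begin{equation}\label{EB}
\|x(y)-x^*(b)\|\le\sigma\|Ax(y)-b\|\qquad\mbox{for all }y\in\R^m,\ b\in A\dom h,
\end{equation}
where $\sigma$ depends on $g$ only through its moduli of smoothness and strong convexity. The proof in \cite{ZL22} cuts the segment from $b$ to $Ax(y)$ into finitely many pieces according to the active set. A general convex function has no active sets, and one would like to know for which $h$ the bound survives. We answer this question.

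\subsection{Related works}
The Lipschitz behavior of polyhedral problems under changes of the right-hand side goes back to Hoffman \cite{Hof}; see also \cite{Yen}. Luo and Tseng \cite{LT} used a local dual error bound to analyze dual ascent. Walkup and Wets \cite{WW} showed that polyhedra are the only closed convex sets whose parallel sections always move in a Lipschitz way. This settles our question for indicator functions, but not for other convex functions.

For \eqref{P} with a general convex $h$, penalty methods need $\mathcal{O}(1/\epsilon^3)$ iterations \cite{KMM}, or $\tilde{\mathcal{O}}(1/\epsilon^{2.5})$ under Slater's condition on a bounded domain \cite{LMX}. The method of \cite{ZL22} was introduced in \cite{ZL20}. It was extended in \cite{ZPL} to compact sets given by smooth convex inequalities, under Slater's condition and a constant rank condition. Recently, \cite{LYCM} proved an $\mathcal{O}(1/\epsilon^2)$ bound for ADMM under a subtransversality condition at the KKT points. The last two results assume local regularity at the unknown solutions, and their parameters depend on it.

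Our proofs draw on two other subjects. Dikin \cite{Dik}, Stewart \cite{Ste} and Todd \cite{Tod} showed that weighted least-squares solutions are bounded uniformly over diagonal weights. Their constant is a signed Hoffman constant \cite{PVZ}, and it is related to proximity results for separable convex programs \cite{HS}. Forsgren and Sporre \cite{FS} extended the bound to nonnegative combinations of finitely many positive semidefinite matrices. We need the converse of their result.

The second subject is stability under cumulative perturbations. It is known for normal reflection in polyhedra \cite{DI,KV} and for subgradient flows of polyhedral functions \cite{STG}, and it fails for some convex potentials \cite{SG}.

\subsection{Our contributions}
We say that $h$ has \emph{polyhedral curvature} if the Jacobians of $\prox_h$ lie in a finitely generated cone of positive semidefinite matrices.
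\begin{enumerate}
\item We prove that \eqref{EB} holds for every $A$ if and only if $h$ has polyhedral curvature. This is also equivalent to a dynamic error bound: the iterates of dual ascent are Lipschitz in the partial sums of a time-varying right-hand side (Theorem~\ref{main}). For quadratic $g=\frac12\|\cdot-z\|^2$ we find the best constant in \eqref{EB} for every pair $(A,h)$ (Theorem~\ref{exact}).
\item We show that this class is much larger than the polyhedral one and is closed under the operations used to build models (Theorem~\ref{class}). For instance, $\sum_j\|G_jx\|^q$ belongs to it for all matrices $G_j$ and all $q>1$, whereas $\|x\|$ does not when $n\ge2$.
\item We extend the $\mathcal{O}(1/\epsilon^2)$ theorem of \cite{ZL22} to the whole class (Theorem~\ref{main:alg}), and show that its potential function argument extends no further (Proposition~\ref{sharp}). The dynamic bound also gives bounded multipliers, provided the primal iterates are bounded and $\partial h$ is nonempty at one feasible point. Boundedness was proved in \cite{ZL20} for a box under a Slater condition, and it is not established in \cite{ZL22}.
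\end{enumerate}

\noindent{\bf Remark.} The characterization concerns bounds that hold for all matrices $A$ and uniformly in $b$, as in \cite{ZL22}. A function outside the class may still satisfy an error bound for a particular $A$ or $b$. We do not claim that the algorithm diverges for every such function.

\section{Preliminaries}
We fix the notation, define polyhedral curvature, recall the algorithm and state the main results.

\subsection{Notations}
\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm or the spectral norm, and $B^\dagger$ is the pseudoinverse of $B$.
\item $\Pi_V$ is the orthogonal projector onto a subspace $V$, and $\iota_S$ is the indicator function of a set $S$.
\item $\prox_h(u)=\arg\min_x\{h(x)+\frac12\|x-u\|^2\}$, and $h_b=h+\iota_{\{x\mid Ax=b\}}$.
\item For $0<\gamma\le L$, $\cG(\gamma,L)$ is the set of $\gamma$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient.
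\end{enumerate}

\subsection{Assumptions and stationary solutions}
Throughout, $h:\R^n\to\R\cup\{+\infty\}$ is closed, proper and convex. For problem \eqref{P} we also assume the following.
\begin{assumption}\label{ass}
\begin{enumerate}
\item[{\rm(a)}] $\nabla f$ is $L_f$-Lipschitz on $\R^n$, where $L_f>0$, and $A\ne0$.
\item[{\rm(b)}] The feasible set $\{x\in\dom h\mid Ax=b\}$ is nonempty, and $f+h\ge\underline F>-\infty$ on it.
\end{enumerate}
\end{assumption}

\begin{definition}
A point $x$ is stationary for \eqref{P} if $0\in\nabla f(x)+\partial h_b(x)$. A pair $(x,y)$ is an $\epsilon$-stationary solution if
\[
\|Ax-b\|\le\epsilon\quad\mbox{and}\quad\dist\big(0,\nabla f(x)+A^Ty+\partial h(x)\big)\le\epsilon .
\]
It is a KKT pair if this holds with $\epsilon=0$.
\end{definition}
Assumption~\ref{ass} does not imply that a KKT pair exists. For example, $h$ may be the entropy while the constraints force a coordinate to vanish.

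\subsection{Polyhedral curvature}
The map $\prox_h$ is the gradient of a convex function and is $1$-Lipschitz \cite{RW}. Hence it is differentiable almost everywhere, and each Jacobian $M$ is symmetric with $0\preceq M\preceq I$. Let $\cM(h)$ be the set of its Jacobians at all points of differentiability. Mollifying $\prox_h$ and passing to the limit gives the mean value formula: for all $u,u'$,
\begin{equation}\label{mv}
\prox_h(u)-\prox_h(u')=M(u-u')\quad\mbox{for some }M\in\overline{\rm conv}\,\cM(h).
\end{equation}

\begin{definition}
A family $\cM$ of positive semidefinite matrices is finitely generated if there are vectors $\nu_1,\dots,\nu_N$ such that
\[
\cM\subseteq\Big\{\sum_{i=1}^Nw_i\nu_i\nu_i^T\ \Big|\ w_1,\dots,w_N\ge0\Big\}.
\]
The function $h$ has polyhedral curvature if $\cM(h)$ is finitely generated.
\end{definition}
The cone on the right is closed and convex. Allowing generators of higher rank changes nothing, since a positive semidefinite matrix is a sum of rank-one matrices $\nu\nu^T$.

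\subsection{A primal-dual first order algorithm for \eqref{P}}
Let
\[
K(x,z;y)=f(x)+y^T(Ax-b)+\frac\rho2\|Ax-b\|^2+\frac p2\|x-z\|^2 .
\]
Algorithm~\ref{alg} is the smoothed proximal augmented Lagrangian method of \cite{ZL20,ZL22}, with a proximal step in place of the projection.

\begin{algorithm}[ht]
\caption{S-prox-ALM}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^0\in\dom h$, $z^0\in\R^n$, $y^0\in\R^m$;
\FOR{$t=0,1,2,\ldots$}
\STATE $y^{t+1}=y^t+\alpha(Ax^t-b)$;
\STATE $x^{t+1}=\prox_{ch}\big(x^t-c\nabla_xK(x^t,z^t;y^{t+1})\big)$;
\STATE $z^{t+1}=z^t+\beta(x^{t+1}-z^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We always take
\begin{equation}\label{par}
p=3L_f,\quad\rho\ge0,\quad0<c\le\frac1{4L_f+\rho\|A\|^2},\quad0<\alpha\le\frac{cL_f^2}{\|A\|^2},\quad0<\beta\le\frac1{14}.
\end{equation}
Define
\[
d(y,z)=\min_x\{K(x,z;y)+h(x)\},\qquad E(z)=\min_{Ax=b}\Big\{f(x)+h(x)+\frac p2\|x-z\|^2\Big\},
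\]
and let $x(y,z)$ and $\bar x(z)$ be the respective minimizers. Thus $E$ is the Moreau envelope of \eqref{P}, and $z$ is stationary if and only if $\bar x(z)=z$. The potential function of \cite{ZL20} is
\[
\phi^t=K(x^t,z^t;y^t)+h(x^t)-2d(y^t,z^t)+2E(z^t).
\]

\subsection{Main results}
In the first theorem, $x(y)$ and $x^*(b)$ are defined by \eqref{xy}.

\begin{theorem}\label{main}
For a closed proper convex function $h$ on $\R^n$, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $h$ has polyhedral curvature.
\item[{\rm(b)}] For every matrix $A$ with $n$ columns and all $0<\gamma\le L$, there is $\sigma<\infty$ such that the global dual error bound \eqref{EB} holds for all $g\in\cG(\gamma,L)$.
\item[{\rm(c)}] For every matrix $A$ with $n$ columns and all $0<\gamma\le L$, there is $\kappa<\infty$ with the following property. Let $g\in\cG(\gamma,L)$, let $\alpha>0$ satisfy $\alpha\|A\|^2\le\gamma$, and let $\{b^t\},\{\tilde b^t\}$ be any sequences in $\R^m$. If $y^0=\tilde y^0$ and
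\[
y^{t+1}=y^t+\alpha(Ax(y^t)-b^t),\qquad\tilde y^{t+1}=\tilde y^t+\alpha(Ax(\tilde y^t)-\tilde b^t),
\]
then, for every $t$,
\[
\|y^t-\tilde y^t\|\le\kappa\,\alpha\max_{j\le t}\Big\|\sum_{i<j}(b^i-\tilde b^i)\Big\|.
\]
\end{enumerate}
Moreover, {\rm(a)} already follows from {\rm(b)} with $\gamma=L=1$, and from {\rm(c)} with $A=I$, $g=\frac12\|\cdot\|^2$, $\alpha=1$.
\end{theorem}

\noindent{\bf Remark.} If $\psi$ is convex and $\nabla\psi$ is $1$-Lipschitz, then $\nabla\psi=\prox_h$ for $h=\psi^*-\frac12\|\cdot\|^2$. So gradient descent on $\psi$ with unit step is Lipschitz in cumulative perturbations exactly when the Hessians of $\psi$ are finitely generated. This decides the discrete-time version of strong bounded sensitivity \cite{SG} for such potentials.

\begin{theorem}\label{class}
\begin{enumerate}
\item[{\rm(a)}] The following closed proper convex functions have polyhedral curvature: piecewise linear-quadratic functions; separable functions $\sum_ih_i(x_i)$; functions with a Lipschitz gradient; and $\|x\|^q$ for $q>1$.
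\item[{\rm(b)}] If $h_1,\dots,h_k$ have polyhedral curvature and $\lambda_j>0$, then so does $\sum_j\lambda_jh_j(G_jx+d_j)$, for any matrices $G_j$ and vectors $d_j$ that make it proper.
\item[{\rm(c)}] A convex $C^2$ function on $\R^n$ has polyhedral curvature if and only if $\{I+\nabla^2h(x)\mid x\in\R^n\}$ is finitely generated. This holds, in particular, if every Hessian is diagonally dominant.
\item[{\rm(d)}] The indicator of a nonempty closed convex set has polyhedral curvature if and only if the set is a polyhedron. The same is true of its support function. In particular, a norm has polyhedral curvature if and only if it is polyhedral.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{main:alg}
Suppose Assumption~\ref{ass} holds and $h$ has polyhedral curvature. Let $\bar\sigma>0$ be a constant as in Theorem~\ref{main}(b) for $\gamma=2L_f$, $L=4L_f$; it depends only on $A,h,L_f$. Choose the parameters by \eqref{par}, with $\beta\le\alpha/(8p\bar\sigma^2)$, and put
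\[
B=(\phi^0-\underline F)\max\{9/c+3p/\beta,\ 3/\alpha\}.
\]
Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item For every $T\ge1$ there is $t<T$ such that $\big(x^{t+1},\,y^{t+1}+\rho(Ax^{t+1}-b)\big)$ is a $\sqrt{B/T}$-stationary solution and $p\|z^t-\bar x(z^t)\|\le\sqrt{B/T}$.
\item Every limit point of $\{x^t\}$ is stationary. If $f+h_b$ has bounded sublevel sets, then $\{x^t\}$ is bounded.
\item If $\{x^t\}$ is bounded and $\partial h(x^\circ)\ne\emptyset$ for some feasible $x^\circ$, then $\{y^t\}$ is bounded, and every limit point of $\{(x^t,y^t)\}$ is a KKT pair.
\end{enumerate}
\end{theorem}
The condition on $x^\circ$ is necessary for a KKT pair to exist. It is automatic when $h$ is polyhedral.

\section{Convergence Analysis}
Here we derive Theorem~\ref{main:alg} from two estimates that are established in Section~\ref{sec:eb}. The descent argument is that of \cite{ZL20,ZL22}.

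\subsection{A potential function}
Write $\Delta x=x^{t+1}-x^t$, $\Delta z=z^{t+1}-z^t$, $\hat x=x(y^{t+1},z^t)$ and $\hat r=A\hat x-b$.

\begin{lemma}\label{descent}
Under Assumption~\ref{ass} and \eqref{par}, for every $t\ge0$,
\begin{gather}
\|x^{t+1}-\hat x\|\le\|x^t-\hat x\|\le\frac{\|\Delta x\|}{2cL_f},\label{peb}\\
\phi^t-\phi^{t+1}\ge\frac1{4c}\|\Delta x\|^2+\alpha\|\hat r\|^2+\frac p{2\beta}\|\Delta z\|^2-4p\beta\|\hat x-\bar x(z^t)\|^2.\label{desc}
\end{gather}
\end{lemma}
This lemma does not use polyhedral curvature. Its proof is in Appendix~\ref{app}.

\subsection{The global error bounds}
The first estimate controls the negative term in \eqref{desc}.

\begin{lemma}\label{deb}
Under the hypotheses of Theorem~\ref{main:alg}, $\|x(y,z)-\bar x(z)\|\le\bar\sigma\|Ax(y,z)-b\|$ for all $y,z$.
\end{lemma}
\begin{proof}
The function $g=f+\frac p2\|\cdot-z\|^2$ belongs to $\cG(2L_f,4L_f)$. In the notation \eqref{xy}, $\bar x(z)=x^*(b)$, and the optimality conditions give $x(y,z)=x(y')$ for $y'=y+\rho(Ax(y,z)-b)$. Apply Theorem~\ref{main}(b).
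\end{proof}

The second estimate controls the multipliers. It is proved in Section~\ref{sec:mult}.

\begin{lemma}\label{mult}
Let $h$ have polyhedral curvature, let $\alpha,c>0$ satisfy $\alpha c\|A\|^2\le1$, and let $b=A\prox_{ch}(u^\circ)$ for some $u^\circ$. If $\{w^t\}$ is bounded and
\[
y^{t+1}=y^t+\alpha\big(A\prox_{ch}(w^t-cA^Ty^t)-b\big),\qquad t\ge1,
\]
then $\{y^t\}$ is bounded.
\end{lemma}

\subsection{Convergence proof}
\noindent{\bf Proof of Theorem~\ref{main:alg}.}
Since $4p\beta\bar\sigma^2\le\alpha/2$, Lemmas~\ref{descent} and~\ref{deb} give
\begin{equation}\label{suff}
\delta_t:=\phi^t-\phi^{t+1}\ge\frac1{4c}\|\Delta x\|^2+\frac\alpha2\|\hat r\|^2+\frac p{2\beta}\|\Delta z\|^2 .
\end{equation}
We have $K+h\ge d$ by definition and $E\ge d$ by weak duality. Hence $\phi^t\ge E(z^t)\ge\underline F$, and $\sum_t\delta_t\le\phi^0-\underline F$.

Put $\hat y^{t+1}=y^{t+1}+\rho(Ax^{t+1}-b)$. By the optimality condition of the proximal step, the vector
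\[
v=\nabla_xK(x^{t+1},z^t;y^{t+1})-\nabla_xK(x^t,z^t;y^{t+1})-\Delta x/c-p(x^{t+1}-z^t)
\]
lies in $\nabla f(x^{t+1})+A^T\hat y^{t+1}+\partial h(x^{t+1})$. The map $x\mapsto x-c\nabla_xK(x,z^t;y^{t+1})$ is nonexpansive, and $x^{t+1}-z^t=\Delta z/\beta$. Using \eqref{peb}, Lemma~\ref{deb}, and then the Cauchy--Schwarz inequality with \eqref{suff}, we get
\begin{align*}
\|v\|^2&\le\Big(\frac{\|\Delta x\|}c+\frac{p\|\Delta z\|}\beta\Big)^2\le\Big(\frac4c+\frac{2p}\beta\Big)\delta_t,\\
\|Ax^{t+1}-b\|^2&\le\Big(\|\hat r\|+\frac{\|A\|\|\Delta x\|}{2cL_f}\Big)^2\le\Big(\frac2\alpha+\frac{\|A\|^2}{cL_f^2}\Big)\delta_t\le\frac3\alpha\delta_t,\\
p^2\|z^t-\bar x(z^t)\|^2&\le p^2\Big(\frac{\|\Delta z\|}\beta+\frac{\|\Delta x\|}{2cL_f}+\bar\sigma\|\hat r\|\Big)^2\le\Big(\frac{2p}\beta+\frac9c+\frac{2p^2\bar\sigma^2}\alpha\Big)\delta_t\le\Big(\frac9c+\frac{3p}\beta\Big)\delta_t .
\end{align*}
Some $t<T$ has $\delta_t\le(\phi^0-\underline F)/T$, which proves part 1.

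As $\delta_t\to0$, both $x^{t+1}-z^t$ and $z^t-\bar x(z^t)$ tend to zero. The map $\bar x$ is continuous, so it fixes every limit point of $\{x^t\}$. Also $(f+h_b)(\bar x(z^t))\le E(z^t)\le\phi^0$. Bounded sublevel sets therefore make $\{\bar x(z^t)\}$, and hence $\{x^t\}$, bounded. This proves part 2.

For part 3, take $u^\circ\in x^\circ+c\,\partial h(x^\circ)$, so that $b=A\prox_{ch}(u^\circ)$. For $t\ge1$ we have $x^t=\prox_{ch}(w^t-cA^Ty^t)$ with $w^t=x^{t-1}-c\nabla_xK(x^{t-1},z^{t-1};0)$. Each $z^t$ is a convex combination of $z^0,x^1,\dots,x^t$, so $\{w^t\}$ is bounded. Moreover $\alpha c\|A\|^2\le c^2L_f^2\le1$. By Lemma~\ref{mult}, $\{y^t\}$ is bounded. The residuals above tend to zero and the graph of $\partial h$ is closed, so all limit points are KKT pairs.
\endprf

\section{Characterization of the Global Error Bound}\label{sec:eb}
The proof of Theorem~\ref{main} has two parts. We first show that the best constant in \eqref{EB} can be read off from the Jacobians of $\prox_h$. We then characterize the families of matrices for which this constant is always finite. We often use the identity
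\begin{equation}\label{id}
x(y)=x^*(Ax(y)),
\end{equation}
which holds because $y^TAx$ is constant on $\{x\mid Ax=Ax(y)\}$. By \eqref{id}, any Lipschitz constant of $x^*$ on $A\dom h$ is a valid constant in \eqref{EB}.

\subsection{The exact error bound constant}
Let $\sigma(A,h)\in[0,\infty]$ be the smallest constant for which \eqref{EB} holds for all $g=\frac12\|\cdot-z\|^2$, $z\in\R^n$. For a family $\cM$ of positive semidefinite matrices, let
\[
\chi(A,\cM)=\sup_{M\in\cM}\|MA^T(AMA^T)^\dagger\|.
\]
Since $AMA^Tv=0$ implies $MA^Tv=0$, this is the smallest $\chi$ such that
\begin{equation}\label{chi}
\|MA^Tv\|\le\chi\|AMA^Tv\|\qquad\mbox{for all }M\in\cM,\ v\in\R^m .
\end{equation}

\begin{theorem}\label{exact}
For every $A$ and every closed proper convex $h$, we have $\sigma(A,h)=\chi(A,\cM(h))$. If this number is finite, it is a Lipschitz constant of $x^*$ on $A\dom h$ for every $g=\frac12\|\cdot-z\|^2$.
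\end{theorem}
As in \cite{ZL22}, we move the right-hand side and add up local estimates. The path might stay inside the set where $\prox_h$ is not differentiable. To avoid this, we regularize the dual problem and let $z$ vary as well.

\medskip
\begin{proof}
Write $J=\prox_h$ and $\chi=\chi(A,\cM(h))$. Here $x(y)=J(z-A^Ty)$.

Let $J$ have Jacobian $M$ at $u$. Take $z=u$, $b=AJ(u)$ and $y=-\lambda v$, so that $x^*(b)=J(u)$. Dividing \eqref{EB} by $\lambda$ and letting $\lambda\downarrow0$ gives \eqref{chi} with constant $\sigma(A,h)$. Hence $\chi\le\sigma(A,h)$.

Now assume $\chi<\infty$, fix $\mu>0$, and consider the Lipschitz map
\[
\Phi(z,y)=\big(z,\ AJ(z-A^Ty)-\mu y\big)
\]
from $\R^{n+m}$ to itself. For fixed $z$, the map $y\mapsto\mu y-AJ(z-A^Ty)$ is continuous and $\mu$-strongly monotone. Therefore $\Phi$ is a bijection with a Lipschitz inverse $(z,b)\mapsto(z,y_\mu(z,b))$. The point $x_\mu(z,b)=J(z-A^Ty_\mu(z,b))$ satisfies $y_\mu=(Ax_\mu-b)/\mu$, so it minimizes
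\begin{equation}\label{pen}
h(x)+\frac12\|x-z\|^2+\frac1{2\mu}\|Ax-b\|^2 .
\end{equation}

By Fubini's theorem, the pairs $(z,y)$ for which $J$ is not differentiable at $z-A^Ty$ form a null set. Its image under $\Phi$ is also null. Hence, for almost every $(z,b)$, the map $y_\mu$ is differentiable at $(z,b)$ and $J$ has a Jacobian $M$ at $z-A^Ty_\mu$. Differentiating $b=Ax_\mu-\mu y_\mu$ at such a point gives
\[
\partial x_\mu/\partial b=MA^T(AMA^T+\mu I)^{-1}.
\]
This matrix has norm at most $\chi$, because $\|MA^Tv\|\le\chi\|AMA^Tv\|\le\chi\|(AMA^T+\mu I)v\|$. As $x_\mu$ is Lipschitz in $(z,b)$, mollification shows that $x_\mu(z,\cdot)$ is $\chi$-Lipschitz for every $z$.

Finally, let $b\in A\dom h$ and $F=h+\frac12\|\cdot-z\|^2$. The minimum of \eqref{pen} is at most $F(x^*(b))$, and $F$ is closed and strongly convex. So as $\mu\downarrow0$ the points $x_\mu$ stay bounded, and each limit point is feasible with value at most $F(x^*(b))$. Thus $x_\mu\to x^*(b)$, and $x^*$ is $\chi$-Lipschitz. By \eqref{id}, $\sigma(A,h)\le\chi$.
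\end{proof}

The next lemma passes from quadratic functions to general $g$.

\begin{lemma}\label{compare}
Let $g\in\cG(\gamma,L)$ and $\lambda>0$. For all distinct $b,b'\in A\dom h$,
\[
\|x^*(b')-x^*(b)\|\le\Big(\sqrt{L/\gamma}+\lambda/\gamma\Big)\,\sigma(A,h/\lambda)\,\|b'-b\|.
\]
\end{lemma}
\begin{proof}
Put $x=x^*(b)$, $x'=x^*(b')$ and $z=x'-\nabla g(x')/\lambda$. Since $-\nabla g(x')\in\partial h_{b'}(x')$, the point $x'$ minimizes $h_{b'}+\frac\lambda2\|\cdot-z\|^2$. Let $x''$ minimize $h_b+\frac\lambda2\|\cdot-z\|^2$, and set
\[
a=x'-x'',\qquad e=x'-x,\qquad q=\nabla g(x')-\nabla g(x).
\]
Theorem~\ref{exact} gives $\|a\|\le\sigma(A,h/\lambda)\|b'-b\|$. We have $\lambda a-\nabla g(x')\in\partial h_b(x'')$ and $-\nabla g(x)\in\partial h_b(x)$. Monotonicity of $\partial h_b$ gives $\langle\lambda a-q,e-a\rangle\ge0$, so
\[
Q:=\langle q,e\rangle\le\|a\|\,(\|q\|+\lambda\|e\|).
\]
Also $\|q\|^2\le LQ$ and $\gamma\|e\|^2\le Q$. Therefore $\sqrt\gamma\|e\|\le\sqrt Q\le(\sqrt L+\lambda/\sqrt\gamma)\|a\|$.
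\end{proof}

\subsection{Finitely generated families of matrices}
For a matrix $C$, let $\theta(C)$ be the maximum of $\|C_S^\dagger\|$ over the submatrices $C_S$ formed by linearly independent columns, with $\theta(0)=0$. We use the following classical bound.

\begin{proposition}[\cite{Dik,Ste,Tod}]\label{dst}
If $W\succeq0$ is diagonal, then $\|WC^Tv\|\le\theta(C)\|CWC^Tv\|$ for all $v$.
\end{proposition}
For $W\succ0$ and $C$ of full row rank, this holds because $WC^T(CWC^T)^{-1}r$ is a convex combination of the basic solutions of $Cx=r$ \cite{BT}. The general case follows by deleting the columns of zero weight and restricting to the span of the remaining ones.

The next theorem is the main step. Its implication (i)$\Rightarrow$(ii) is due to Forsgren and Sporre \cite{FS}. The proof of (i)$\Rightarrow$(iii) adapts to explicit steps the invariant set constructions used for polyhedral Skorokhod maps \cite{DI,KV}; see also \cite{Mes} for products of projections.

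\begin{theorem}\label{matrix}
Let $\cM$ be a family of symmetric matrices with $0\preceq M\preceq I$. The following are equivalent.
\begin{enumerate}
\item[{\rm(i)}] $\cM$ is finitely generated.
\item[{\rm(ii)}] $\chi(A,\cM)<\infty$ for every $A$.
\item[{\rm(iii)}] There is a compact set $\Omega\ni0$ such that $\xi-M(\xi+s)\in\Omega$ whenever $\xi\in\Omega$, $M\in\cM$ and $\|s\|\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it (i)$\Rightarrow$(ii).} Write $M=GWG^T$, where $G=[\nu_1,\dots,\nu_N]$ and $W\succeq0$ is diagonal. Proposition~\ref{dst} with $C=AG$ gives $\chi(A,\cM)\le\|G\|\,\theta(AG)$.

\medskip\noindent
{\it (i)$\Rightarrow$(iii).} We may assume $N\ge1$ and $\|\nu_i\|=1$. Let $\mathcal F$ be the finite set of subspaces spanned by subsets of $\{\nu_i\}$, including $\{0\}$. Let $\tau>0$ be the least value of $\dist(\nu_i,F)$ over $F\in\mathcal F$ and $\nu_i\notin F$. Define $\omega_k\ge0$ and $\Psi$ by
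\[
\omega_0=0,\qquad\omega_{k+1}^2=\omega_k^2+\frac{(2\omega_k+3)^2}{\tau^2},\qquad
\Psi(\xi)=\max_{F\in\mathcal F}\big\{\dist(\xi,F)^2+\omega_{\dim F}^2\big\}.
\]
Since $\Psi(\xi)\ge\|\xi\|^2$, the set $\Omega=\{\Psi\le\Psi(0)\}$ is compact. It suffices to prove $\Psi(\xi^+)\le\Psi(\xi)$, where $\xi^+=\xi-\Delta$ and $\Delta=M(\xi+s)$.

Let $F$ attain the maximum for $\xi^+$, and put $k=\dim F$ and $q=\xi^+-\Pi_F\xi^+$. If $\nu_i\notin F$, the squared distance from $\xi^+$ to $F+\R\nu_i$ is $\|q\|^2-\langle\nu_i,q\rangle^2/\dist(\nu_i,F)^2$. Comparing $F$ with $\{0\}$ and with $F+\R\nu_i$ therefore gives
\begin{equation}\label{flat}
\|\Pi_F\xi^+\|\le\omega_k,\qquad|\langle\nu_i,q\rangle|\ge2\omega_k+3\quad\mbox{if }\nu_i\notin F.
\end{equation}

Suppose first that $\|\Delta\|\ge\omega_k+2$. From $M\succeq M^2$ we get $\langle\xi+s,\Delta\rangle\ge\|\Delta\|^2$. Hence
\[
\|\xi\|^2-\|\xi^+\|^2=2\langle\xi,\Delta\rangle-\|\Delta\|^2\ge\|\Delta\|^2-2\|\Delta\|\ge\omega_k^2,
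\]
and $\Psi(\xi)\ge\|\xi\|^2\ge\|q\|^2+\omega_k^2=\Psi(\xi^+)$.

Otherwise $\xi+s=q+e$, where $e=\Pi_F\xi^++\Delta+s$ has norm at most $2\omega_k+3$. With $M=\sum_iw_i\nu_i\nu_i^T$,
\[
\langle q,\Delta\rangle=\sum_iw_i\langle\nu_i,q\rangle\big(\langle\nu_i,q\rangle+\langle\nu_i,e\rangle\big)\ge0,
\]
because the terms with $\nu_i\in F$ vanish and the others are nonnegative by \eqref{flat}. Thus $\dist(\xi,F)^2=\|q+\Pi_{F^\perp}\Delta\|^2\ge\|q\|^2$, and again $\Psi(\xi)\ge\Psi(\xi^+)$.

\medskip\noindent
{\it (ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(i).} Taking $A$ with orthonormal rows, we see that (ii) implies
\begin{enumerate}
\item[(ii$'$)] for every subspace $S$ there is $\chi_S<\infty$ such that $\|Mv\|\le\chi_S\|\Pi_SMv\|$ for all $v\in S$, $M\in\cM$.
\end{enumerate}
We show that each of (ii$'$) and (iii) implies (i), by induction on the dimension of the underlying Euclidean space. Dimension zero is trivial.

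Let $\Sigma$ be the closure of $\{M/\|M\|\mid M\in\cM,\ M\ne0\}$. This set is compact. So it suffices to find, for each $\bar M\in\Sigma$, a finitely generated cone that contains every $M\in\cM$ with $M/\|M\|$ close enough to $\bar M$. Fix $\bar M$, and put $V=\ker\bar M$ and $U=V^\perp\ne\{0\}$. Let $M_V$ be the operator $\Pi_VM|_V$ on $V$, and define $M_U$ in the same way. Since $M\succeq0$, we have $\ker M_V\subseteq\ker M$. Consequently
\begin{equation}\label{ker}
Mv=MM_V^\dagger M_Vv\quad(v\in V),\qquad{\rm range}(\Pi_VM)\subseteq{\rm range}(M_V).
\end{equation}

{\it Step 1. The family $\{M_V\mid M\in\cM\}$ is finitely generated, and there is $R<\infty$ with $\|MM_V^\dagger\|\le R$ for all $M\in\cM$.}

Under (ii$'$), take $R=\chi_V$. For $v\in S\subseteq V$ we have $\|M_Vv\|\le\|Mv\|$ and $\Pi_SM_Vv=\Pi_SMv$. So $\{M_V\}$ satisfies (ii$'$) on $V$, and the induction hypothesis applies.

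Under (iii), let $\mathcal T$ be the set of linear maps that send $\Omega$ into itself. It is closed under products and limits, and it contains $I-M$ for each $M\in\cM$. Choose $M_k\in\cM$ with $M_k/\|M_k\|\to\bar M$ and $\|M_k\|\to\mu\in[0,1]$. If $\mu>0$, then $I-\mu\bar M\in\mathcal T$. If $\mu=0$, then
\[
e^{-\bar M}=\lim_k(I-M_k)^{\lceil1/\|M_k\|\rceil}\in\mathcal T.
\]
In both cases the powers of this matrix converge to $\Pi_V$, so $\Pi_V\in\mathcal T$. Hence $\Omega\cap V$ is invariant under all maps
\begin{equation}\label{comp}
\xi\mapsto\Pi_V\big(\xi-M(\xi+s)\big)=\xi-M_V\xi-\Pi_VMs,\qquad M\in\cM,\ \|s\|\le1 .
\end{equation}
Taking $s\in V$ shows that $\{M_V\}$ satisfies (iii) on $V$, and the induction hypothesis applies. Next, iterate one map \eqref{comp} from $\xi=0$. By \eqref{ker} and $0\preceq M_V\preceq I$, the iterates converge to $-M_V^\dagger\Pi_VMs$. Thus $\|M_V^\dagger\Pi_VM\|\le R:=\max_{\xi\in\Omega}\|\xi\|$. Transposing completes Step 1.

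{\it Step 2. Construction of the cone.}

Let $\nu_1,\dots,\nu_N\in V$ be unit generators for $\{M_V\}$. Let $a_1,\dots,a_l\in U$ be points whose convex hull contains the ball of radius $R$ in $U$. Both conclusions of Step 1 are unaffected by rescaling $M$, so let $\|M\|=1$. Write $M_V=\sum_iw_i\nu_i\nu_i^T$, where $w_i\ge0$ and $\sum_iw_i={\rm tr}\,M_V$. Each vector $\Pi_UMM_V^\dagger\nu_i$ has norm at most $R$, so it is a convex combination $\sum_j\lambda_{ij}a_j$. Set
\[
M'=\sum_{i,j}w_i\lambda_{ij}(a_j+\nu_i)(a_j+\nu_i)^T .
\]
Then $M'_V=M_V$. For $v\in V$, \eqref{ker} gives
\[
\Pi_UM'v=\sum_iw_i\langle\nu_i,v\rangle\,\Pi_UMM_V^\dagger\nu_i=\Pi_UMM_V^\dagger M_Vv=\Pi_UMv .
\]
So the symmetric matrix $M-M'$ vanishes on $V$ and is an operator on $U$. It equals $M_U-\sum_{i,j}w_i\lambda_{ij}a_ja_j^T$, and the sum has norm at most $\max_j\|a_j\|^2\,{\rm tr}\,M_V$.

As $M\to\bar M$ we have ${\rm tr}\,M_V\to0$. Thus $M-M'$ tends to $\bar M_U$, which is positive definite on $U$. Fix a polytope of positive definite operators on $U$ that has $\bar M_U$ in its interior. If $M$ is close enough to $\bar M$, then $M-M'$ lies in this polytope. Hence $M$ lies in the cone generated by its vertices and by the matrices $(a_j+\nu_i)(a_j+\nu_i)^T$. These generators do not depend on $M$, and the induction is complete.
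\end{proof}

\subsection{The proof of Theorem \ref{main}}
By Theorems~\ref{exact} and~\ref{matrix},
\begin{equation}\label{crit}
h\mbox{ has polyhedral curvature}\iff\sigma(A,h)<\infty\mbox{ for every }A .
\end{equation}
So (b) with $\gamma=L=1$ implies (a). Conversely, (a) implies (b) by \eqref{crit}, \eqref{id} and Lemma~\ref{compare} with $\lambda=1$.

\medskip\noindent
{\it (a)$\Rightarrow$(c).} For $g\in\cG(\gamma,L)$, the function $h^g=(h+g)/\gamma-\frac12\|\cdot\|^2$ is closed, proper and convex, and $x(y)=\prox_{h^g}(-A^Ty/\gamma)$. Up to a constant, $h^g+\frac12\|\cdot-z\|^2$ equals $(h+g-\gamma\langle z,\cdot\rangle)/\gamma$, and $g-\gamma\langle z,\cdot\rangle\in\cG(\gamma,L)$. By Lemma~\ref{compare}, for every matrix $A'$ the constants $\sigma(A',h^g)$ are bounded uniformly in $g$. By Theorems~\ref{exact} and~\ref{matrix}, one finitely generated cone $\mathcal C$ contains all the sets $\cM(h^g)$.

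Put $s^t=-\alpha\sum_{i<t}(b^i-\tilde b^i)$ and $\xi^t=y^t-\tilde y^t-s^t$. By \eqref{mv},
\[
\xi^0=0,\qquad\xi^{t+1}=\xi^t-N_t(\xi^t+s^t),\qquad N_t=\frac\alpha\gamma AM_tA^T,
\]
where $M_t\in\mathcal C$ and $M_t\preceq I$. Each $N_t$ belongs to the finitely generated family $\{N\in A\mathcal CA^T\mid N\preceq I\}$, which does not depend on $g$ or $\alpha$. Let $\Omega$ be its invariant set from Theorem~\ref{matrix}. By homogeneity, $\xi^t\in(\max_{j\le t}\|s^j\|)\,\Omega$. This gives (c) with $\kappa=1+\max_{\xi\in\Omega}\|\xi\|$.

\medskip\noindent
{\it (c)$\Rightarrow$(a).} Take $A=I$, $g=\frac12\|\cdot\|^2$ and $\alpha=1$. In the variable $u=-y$, the iteration reads
\[
u^{t+1}=u^t-\prox_h(u^t)+b^t .
\]
Let $M_1,\dots,M_T\in\cM(h)$, let $s^1,\dots,s^T$ have norm at most one, and put $s^0=s^{T+1}=0$. Choose $\{b^t\}$ so that, for $1\le t\le T$, the iterate $u^t$ is a point where $\prox_h$ has Jacobian $M_t$. For the second run take $\tilde b^t=b^t+\lambda(s^{t+1}-s^t)$, $0\le t\le T$. The partial sums of $\tilde b^t-b^t$ have norm at most $\lambda$, so $\|\tilde u^{T+1}-u^{T+1}\|\le\kappa\lambda$.

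By induction on $t$, the limits $\xi^t=\lim_{\lambda\downarrow0}(\tilde u^t-u^t)/\lambda-s^t$ exist and satisfy
\[
\xi^1=0,\qquad\xi^{t+1}=\xi^t-M_t(\xi^t+s^t),\qquad\|\xi^{T+1}\|\le\kappa .
\]
So the set of points that can be reached from $0$ by the maps in Theorem~\ref{matrix}(iii) is bounded. Its closure is a compact invariant set, and $\cM(h)$ is finitely generated.
\endprf

\subsection{The proof of Theorem \ref{class}}
We need one more property of finitely generated families.

\begin{lemma}\label{inv}
If a family of positive definite matrices is finitely generated, so is the family of their inverses.
\end{lemma}
\begin{proof}
Let $H=\sum_iw_i\nu_i\nu_i^T\succ0$, and let $G_S$ have the columns $\nu_i$, $i\in S$. By the Cauchy--Binet formula,
\[
(\det H)\,v^TH^{-1}v=\det(H+vv^T)-\det H=\sum_{|S|=n-1}\Big(\prod_{i\in S}w_i\Big)\det[G_S,v]^2 .
\]
The finitely many linear forms $v\mapsto\det[G_S,v]$ do not depend on $H$.
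\end{proof}

\noindent{\it Part (a).} The proximal map of a convex piecewise linear-quadratic function is piecewise affine \cite[Proposition 12.30]{RW}, so it has finitely many Jacobians. For a separable function the Jacobians are diagonal. If $\nabla h$ is $\ell$-Lipschitz, then $(1+\ell)^{-1}I\preceq M\preceq I$ for all $M\in\cM(h)$. For $h=\|x\|^q$, the Jacobian at $u\ne0$ is $(I+\nabla^2h(x))^{-1}$ with $x\ne0$, and its condition number is at most $\max\{q-1,1/(q-1)\}$. A Jacobian at $u=0$ is a multiple of $I$, by symmetry.

In the last two cases the normalized nonzero Jacobians lie in a compact set of positive definite matrices. Such a set is covered by finitely many polytopes of positive definite matrices, so it is finitely generated.

\medskip\noindent{\it Part (b).} For $\lambda>0$, Lemma~\ref{compare} applied to $g=\frac1{2\lambda}\|\cdot-z\|^2$ shows that $\sigma(A,\lambda h)$ is finite whenever $\sigma(A,h)$ is. By \eqref{crit}, the class is closed under positive multiples. It is closed under sums $h_1(w_1)+\dots+h_k(w_k)$ in separate variables, because the Jacobians are then block diagonal.

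It remains to treat a proper function $\tilde h(x)=h(Gx+d)$ with $h$ in the class. The function $(x,w)\mapsto h(w)$ has polyhedral curvature. Choose $\mu>0$ with $\mu\|G\|^2<1$, and let
\[
g(x,w)=\frac12\|x-z\|^2+\frac\mu2\big(\|w\|^2-\|Gx+d\|^2\big).
\]
Its Hessian is positive definite and independent of $z$. Minimizing $g(x,w)+h(w)$ subject to $Ax=b$ and $w-Gx=d$ is the same as minimizing $\tilde h(x)+\frac12\|x-z\|^2$ subject to $Ax=b$. By Lemma~\ref{compare} the solution is Lipschitz in $b$, uniformly in $z$. Hence $\sigma(A,\tilde h)<\infty$ for every $A$, and \eqref{crit} applies.

\medskip\noindent{\it Part (c).} Here $\cM(h)=\{(I+\nabla^2h(x))^{-1}\mid x\in\R^n\}$, so Lemma~\ref{inv} gives the equivalence. Symmetric diagonally dominant matrices with nonnegative diagonal are generated by the vectors $e_i$ and $e_i\pm e_j$.

\medskip\noindent{\it Part (d).} Polyhedra are covered by part (a). For the converse we use the theorem of Walkup and Wets \cite{WW}: a closed convex set $P$ is a polyhedron if, for every $A$, the map $b\mapsto\{x\in P\mid Ax=b\}$ is Lipschitz on $AP$ in the Hausdorff distance. Suppose $\iota_P$ has polyhedral curvature. Let $x\in P$, $Ax=b$ and $b'\in AP$. Theorem~\ref{exact} with $z=x$ gives $\|x^*(b')-x\|\le\sigma(A,\iota_P)\|b'-b\|$. So the sections are Lipschitz, and $P$ is a polyhedron.

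Now suppose that the support function $h$ of $P$ has polyhedral curvature, and let $J=\prox_h$. Since $\prox_{\lambda h}(u)=\lambda J(u/\lambda)$, we have $\cM(\lambda h)=\cM(h)$ for $\lambda>0$. The map $T=J+\lambda(I-J)$ is a Lipschitz and strongly monotone bijection, and $\prox_{\lambda h}=J\circ T^{-1}$. If $J$ has Jacobian $M$ at $u$, then $T^{-1}$ is differentiable at $T(u)$, and
\[
M_\lambda:=M\big(M+\lambda(I-M)\big)^{-1}\in\cM(\lambda h)=\cM(h).
\]
By Lemma~\ref{inv}, the matrices $(I+\lambda M_\lambda)^{-1}$, over all $M$ and $\lambda$, lie in one finitely generated cone. Diagonalizing $M$ shows that they tend to $I-M$ as $\lambda\to\infty$. Since $I-J$ is the projection onto $P$, the function $\iota_P$ has polyhedral curvature, and $P$ is a polyhedron.
\endprf

\subsection{The proof of Lemma \ref{mult}}\label{sec:mult}
By Theorem~\ref{class}(b), the set $\mathcal N=\overline{\rm conv}\,\cM(ch)$ is finitely generated. Put $C=\sqrt{\alpha c}\,A$, so that $\|C\|\le1$, and put $\xi^t=y^t-y^1$. By \eqref{mv} there are $M_t\in\mathcal N$ with
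\[
\xi^{t+1}=\xi^t-CM_t(C^T\xi^t+s^t),\qquad s^t=C^Ty^1-\sqrt{\alpha/c}\,(w^t-u^\circ).
\]
The sequence $\{s^t\}$ is bounded, say by $R>0$. The matrix $D=[\,C,\ (I-CC^T)^{1/2}\,]$ has orthonormal rows, so $\Pi=D^TD$ is an orthogonal projector on $\R^{n+m}$. With $\zeta^t=D^T\xi^t$, $\tilde M_t={\rm diag}(M_t,0)$ and $\tilde s^t=(s^t,0)$, the recursion becomes
\[
\zeta^1=0,\qquad\zeta^{t+1}=\Pi\big(\zeta^t-\tilde M_t(\zeta^t+\tilde s^t)\big).
\]
The family $\{\tilde M_t\}\cup\{I-\Pi\}$ is finitely generated. Let $\Omega$ be its invariant set from Theorem~\ref{matrix}. The choice $M=I-\Pi$, $s=0$ shows that $\Pi\Omega\subseteq\Omega$. Hence $\zeta^t\in R\,\Omega$ for all $t$. Since $\|\xi^t\|=\|\zeta^t\|$, the sequence $\{y^t\}$ is bounded.
\endprf

\subsection{Stepsize estimate}
By Lemma~\ref{compare}, any positive number
\begin{equation}\label{sbar}
\bar\sigma\ge\inf_{\lambda>0}\Big(\sqrt2+\frac\lambda{2L_f}\Big)\sigma(A,h/\lambda)
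\end{equation}
can be used in Theorem~\ref{main:alg}. We evaluate this bound in two cases.

\medskip\noindent{\it Polyhedra.} The Jacobians of the projection onto a polyhedron $P$ are the projectors $\Pi_F$, where $F$ ranges over the direction spaces of the faces of $P$. Hence
\[
\sigma(A,\iota_P)=\max_F\|(A\Pi_F)^\dagger\|.
\]
Letting $\lambda\downarrow0$ in Lemma~\ref{compare} shows that \eqref{EB} holds with $\sigma=\sqrt{L/\gamma}\,\sigma(A,\iota_P)$. The constant in \cite{ZL22} grows like $L^2/\gamma$.

\medskip\noindent{\it Separable functions.} Proposition~\ref{dst} gives $\sigma(A,h/\lambda)\le\theta(A)$. So $\bar\sigma=\sqrt2\,\theta(A)$ works for all separable $h$ at once. For example, let $Ax=b$ prescribe the row and column sums of an $n_1\times n_2$ matrix, and let $N=n_1+n_2$. Then $\|A\|^2=N$. Independent sets of columns are forests, and the nonzero Laplacian eigenvalues of a forest on $N$ vertices are at least $4\sin^2(\pi/(2N))\ge4/N^2$ \cite{Fie}. Thus $\theta(A)\le N/2$, and the parameters
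\[
\rho=0,\qquad c=\frac1{4L_f},\qquad\alpha=\frac{L_f}{4N},\qquad\beta=\frac1{48N^3}
\]
are valid for all feasible marginals and every separable $h$, including the entropy with any weight.

\medskip
For a sum as in Theorem~\ref{class}(b), one can add the constraints $w_j=G_jx+d_j$ and apply Theorem~\ref{main:alg} to the problem in $(x,w)$. Only the proximal maps of the individual $h_j$ are then needed.

Finally, the choice $\lambda=p$ in \eqref{sbar} shows that $\phi^t$ is nonincreasing whenever $p\beta\,\sigma(A,h/p)^2\le\alpha/72$. Up to the numerical factor, this condition is necessary. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{sharp}
Fix $A\ne0$, $h$, $L_f>0$ and parameters satisfying \eqref{par}. Suppose that $\phi^1\le\phi^0$ for every starting point, and for all linear $f$ and all $b$ that satisfy Assumption~\ref{ass}. Then $p\beta\,\sigma(A,h/p)^2\le4\alpha$. In particular, if $h$ does not have polyhedral curvature, then for some $A$ no parameters satisfying \eqref{par} have this property.
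\end{proposition}

\appendix
\section{Proofs of Lemma \ref{descent} and Proposition \ref{sharp}}\label{app}
The function $K(\cdot,z;y)$ is $2L_f$-strongly convex, and its gradient is $(1/c)$-Lipschitz. By strong convexity, $x(y,\cdot)$ and $\bar x$ are Lipschitz with constant $p/(2L_f)=3/2$, and $x(\cdot,z)$ is Lipschitz with constant $\|A\|/(2L_f)$.

For fixed $y$ put $\Gamma_y(z)=E(z)-d(y,z)$. Using $\bar x(z)$ as a trial point for $E(z')$, and $x(y,z')$ as a trial point for $d(y,z)$, we get
\begin{align*}
E(z')-E(z)&\le p\langle z-\bar x(z),z'-z\rangle+\tfrac p2\|z'-z\|^2,\\
d(y,z')-d(y,z)&\ge p\langle z-x(y,z'),z'-z\rangle+\tfrac p2\|z'-z\|^2 .
\end{align*}
Subtracting, for all $z,z'$,
\begin{equation}\label{gap}
\Gamma_y(z')-\Gamma_y(z)\le p\langle x(y,z')-\bar x(z),z'-z\rangle .
\end{equation}
Write $r=Ax^t-b$, $\Gamma=\Gamma_{y^{t+1}}$ and $H=K(\cdot,z^t;y^{t+1})+h$. The $y$-step raises $K$ by $\alpha\|r\|^2$, and the $z$-step lowers it by $p(1/\beta-1/2)\|\Delta z\|^2$. Therefore
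\begin{equation}\label{split}
\begin{split}
\phi^t-\phi^{t+1}={}&H(x^t)-H(x^{t+1})-\alpha\|r\|^2+p\Big(\frac1\beta-\frac12\Big)\|\Delta z\|^2\\
&+2\big[d(y^{t+1},z^t)-d(y^t,z^t)\big]-2\big[\Gamma(z^{t+1})-\Gamma(z^t)\big].
\end{split}
\end{equation}

\noindent{\bf Proof of Lemma~\ref{descent}.}
The proximal gradient map of $H$ fixes $\hat x$ and is a contraction with factor $1-2cL_f$. This gives \eqref{peb}. The usual estimate for a proximal gradient step gives $H(x^t)-H(x^{t+1})\ge\|\Delta x\|^2/(2c)$. Using $\hat x$ as a trial point for $d(y^t,z^t)$ gives $d(y^{t+1},z^t)-d(y^t,z^t)\ge\alpha\langle r,\hat r\rangle$. With $\eta=\|\hat x-\bar x(z^t)\|$, inequality \eqref{gap} gives
\[
\Gamma(z^{t+1})-\Gamma(z^t)\le p\|\Delta z\|\big(\tfrac32\|\Delta z\|+\eta\big).
\]
Inserting these bounds into \eqref{split},
\[
\phi^t-\phi^{t+1}\ge\frac{\|\Delta x\|^2}{2c}-\alpha\|r-\hat r\|^2+\alpha\|\hat r\|^2+p\Big(\frac1\beta-\frac72\Big)\|\Delta z\|^2-2p\eta\|\Delta z\| .
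\]
By \eqref{peb} and \eqref{par}, $\alpha\|r-\hat r\|^2\le\|\Delta x\|^2/(4c)$ and $7/2\le1/(4\beta)$. Finally, $2p\eta\|\Delta z\|\le\frac p{4\beta}\|\Delta z\|^2+4p\beta\eta^2$. This proves \eqref{desc}.
\endprf

\noindent{\bf Proof of Proposition~\ref{sharp}.}
Take any $\zeta\in\R^n$, $y\in\R^m$ and $b\in A\dom h$. For $g=\frac p2\|\cdot-\zeta\|^2$, put $x^0=x(y)$, $z^0=x^*(b)$ and $r=Ax^0-b$. Let $f(x)=p\langle z^0-\zeta,x\rangle$. Then $f+\frac p2\|\cdot-z^0\|^2$ differs from $g$ by a constant, so $\bar x(z^0)=z^0$. Thus $z^0$ minimizes the convex function $f+h_b$, and Assumption~\ref{ass} holds.

Start from $y^0=y-(\rho+\alpha)r$. Then $y^1=y-\rho r$, so $x(y^1,z^0)=x^0$, $x^1=x^0$ and $\Delta z=\beta(x^0-z^0)$. Using $x(y^0,z^0)$ as a trial point for $d(y^1,z^0)$,
\[
d(y^1,z^0)-d(y^0,z^0)\le\alpha\langle r,Ax(y^0,z^0)-b\rangle\le\alpha\Big(1+\frac{\alpha\|A\|^2}{2L_f}\Big)\|r\|^2\le\frac32\alpha\|r\|^2 .
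\]
By \eqref{gap} with $z=z^1$ and $z'=z^0$,
\[
\Gamma(z^1)-\Gamma(z^0)\ge p\langle x^0-\bar x(z^1),\Delta z\rangle\ge p\Big(\frac1\beta-\frac32\Big)\|\Delta z\|^2 .
\]
Now \eqref{split} yields
\[
0\le\phi^0-\phi^1\le2\alpha\|r\|^2-p\Big(\frac1\beta-\frac52\Big)\|\Delta z\|^2\le2\alpha\|Ax(y)-b\|^2-\frac{p\beta}2\|x(y)-x^*(b)\|^2 .
\]
Since $\zeta,y,b$ are arbitrary, $\sigma(A,h/p)^2\le4\alpha/(p\beta)$. The last assertion follows from \eqref{crit} and Theorem~\ref{class}(b).
\endprf

\begin{thebibliography}{99}\small
\bibitem{BT} A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 1990.
\bibitem{Dik} I. I. Dikin. On the speed of an iterative process. \emph{Upravlyaemye Sistemy} 12, 1974.
\bibitem{DI} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35, 1991.
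\bibitem{Fie} M. Fiedler. Algebraic connectivity of graphs. \emph{Czechoslovak Math. J.} 23, 1973.
\bibitem{FS} A. Forsgren and G. Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. \emph{SIAM J. Matrix Anal. Appl.} 23, 2001.
\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37, 1990.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{KMM} W. Kong, J. G. Melo and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{KV} P. Krej\v{c}\'{\i} and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. \emph{Z. Anal. Anwend.} 20, 2001.
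\bibitem{LYCM} H. Lin, J. Yang, S. Chen and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
\bibitem{LMX} Q. Lin, R. Ma and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. \emph{Comput. Optim. Appl.} 82, 2022.
\bibitem{LT} Z.-Q. Luo and P. Tseng. On the convergence rate of dual ascent methods for linearly constrained convex minimization. \emph{Math. Oper. Res.} 18, 1993.
\bibitem{Mes} R. Meshulam. On products of projections. \emph{Discrete Math.} 154, 1996.
\bibitem{PVZ} J. F. Pe\~na, J. C. Vera and L. F. Zuluaga. Equivalence and invariance of the chi and Hoffman constants of a matrix. arXiv:1905.06366, 2019.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{SG} A. Sharifnassab and S. J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746, 2019.
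\bibitem{STG} A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. \emph{IEEE Trans. Automat. Control} 65, 2020.
\bibitem{Ste} G. W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112, 1989.
\bibitem{Tod} M. J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38, 1990.
\bibitem{WW} D. W. Walkup and R. J.-B. Wets. A Lipschitzian characterization of convex polyhedra. \emph{Proc. Amer. Math. Soc.} 23, 1969.
\bibitem{Yen} N. D. Yen. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. \emph{Math. Oper. Res.} 20, 1995.
\bibitem{ZL20} J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. \emph{SIAM J. Optim.} 30, 2020.
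\bibitem{ZL22} J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. \emph{SIAM J. Optim.} 32, 2022. arXiv:2006.16440.
\bibitem{ZPL} J. Zhang, W. Pu and Z.-Q. Luo. On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints. arXiv:2207.06304, 2022.
\end{thebibliography}
\end{document}
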